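\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Loop series without short loops for statistical models on planar graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The loop series of Chertkov and Chernyak writes a partition function as its
Belief-Propagation (BP) estimate times a finite sum over generalized loops. We
show that on every planar graph, and more generally on every graph excluding a
fixed apex minor, all loops with at most $\ell$ edges can be absorbed exactly
into the first term at a cost subexponential in $\ell$. The resulting series is
finite and exact, and every connected component of a surviving loop has more
than $\ell$ edges. For $n$ vertices of bounded degree its first term takes
$n\exp[O(\ell^{2/3}\log\ell)]$ operations, compared with $n\exp[O(\ell)]$ for
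the known cluster resummations. No assumption is made on the growth of the
graph. The exponent $2/3$ is optimal among all resummations by products of
partition functions of subgraphs, and one apex vertex makes an exponential cost
unavoidable. The first term converges exponentially fast to the partition
function whenever the loop polynomials have no zeros near the unit interval.
This covers the monomer--dimer model at any activity.
\end{abstract}

\maketitle

Belief Propagation (BP), known in physics as the Bethe--Peierls approximation,
solves a statistical model on a tree exactly and is widely used on other
graphs. Chertkov and Chernyak \cite{CC} identified its error. For binary
variables they proved that the partition function equals the BP value times a
finite series, whose terms are labeled by generalized loops, i.e.\ by subgraphs
without vertices of degree one. The identity was later extended to larger
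alphabets \cite{CC07,Mori} and to tensor networks \cite{Evenbly}. The series
begins with the shortest cycles of the graph, and a typical planar graph is
full of them. One would therefore like a series of the same form whose first
term already accounts for every loop up to a prescribed size $\ell$. The
question is how much such a first term must cost.

Several resummations are known. For planar binary models of degree three, the
loops without branching sum to a Pfaffian \cite{CCT}, but short branching loops
remain. The cluster-cumulant expansion of Welling, Gelfand and Ihler
\cite{WGI}, used for tensor networks in \cite{Gray,MSTA}, does remove all loops
up to size $\ell$. It multiplies partition functions of small clusters, raised
to suitable counting numbers, and the number of clusters per site grows
exponentially with $\ell$. The finite-lattice method \cite{NE} needs few
clusters, but their width grows linearly with $\ell$, so its cost is also
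exponential. Midha and Zhang \cite{MZ} proved that the cluster expansion of the
loop series converges, at cost $n e^{O(\ell)}$ for order $\ell$, if the loop
weights decay at a sufficiently large exponential rate.

Subexponential methods exist for related problems. On Euclidean lattices,
series coefficients can be computed by looking for sparsely crossed cuts
\cite{Zb,HT}. Nederlof \cite{Ned} counts the copies of a connected
bounded-degree pattern of size $\ell$ in a planar graph in time
$2^{\tilde O(\sqrt\ell)}n^{O(1)}$, where $\tilde O$ hides powers of
$\log\ell$. The closest result to ours is that of Fomin, Lokshtanov, Marx,
Pilipczuk, Pilipczuk and Saurabh \cite{FLM}. In an apex-minor-free graph they
find $2^{\tilde O(\sqrt\ell)}n^{O(1)}$ subgraphs of treewidth
$\tilde O(\sqrt\ell)$ that contain each connected pattern of size $\ell$
\emph{at least} once. A resummation of the loop series must count each loop
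\emph{exactly} once, with signs, and none of these works supplies such a count.

In this paper we construct one. Its treewidth is $O(\ell^{2/3})$, and for
bounded degree each vertex belongs to $\exp[O(\ell^{2/3}\log\ell)]$ subgraphs.
We prove that the exponent $2/3$ cannot be lowered, so counting exactly once is
strictly harder than covering. The subexponential bound also changes the
convergence of the series. The number of subgraphs no longer competes with the
decay of the remainder, and no smallness of the loop weights is needed.

The algebra that turns counting numbers into a series is that of \cite{WGI}.
Inclusion--exclusion over sets of colors is familiar from low-treedepth
colorings \cite{NO}. We also use the observation of Eppstein \cite{Epp} that
highly connected pieces of a minor-free graph have few possible positions, and
the covering of a grid minor by balls from \cite{DFHT}. The main new step is a
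coloring in which any $j$ colors span a width proportional to $\sqrt j$, where
low-treedepth colorings give $j$.

Section \ref{sec:results} defines the model and states the results. Section
\ref{sec:series} derives the series from given counting numbers, and Section
\ref{sec:regions} constructs them. The lower bounds are proved in Section
\ref{sec:lower} and convergence in Section \ref{sec:conv}. Section
\ref{sec:concl} lists what remains open. Appendix \ref{app:md} treats the
monomer--dimer model as an example.

\section{Resummed loop series for the vertex model}
\label{sec:results}

\subsection{Vertex model and its loop series}

Let $G=(V,E)$ be a finite simple graph with $n$ vertices and degrees at most
$\Delta$, where $\Delta\ge3$. Each edge carries a variable with at most $q$
values. Each vertex $a$ carries a nonnegative function $f_a$ of the vector
$\bm\sigma_a$ of incident variables. We assume that
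$Z=\sum_{\bm\sigma}\prod_a f_a(\bm\sigma_a)$ is positive. This is the general
vertex model of \cite{CC}, with an arbitrary finite alphabet. It includes
factor-graph models.

Given strictly positive messages $\eta_{ab}$, define normalized beliefs and the
BP value by
\begin{equation}
p_a=\frac{f_a\prod_{b\sim a}\eta_{ab}(\sigma_{ab})}{z_a},\qquad
p_{ab}=\frac{\eta_{ab}\,\eta_{ba}}{z_{ab}},\qquad
Z_0=\frac{\prod_a z_a}{\prod_{ab\in E}z_{ab}}.
\end{equation}
The BP equations say that $p_{ab}$ is a marginal of both $p_a$ and $p_b$. We
fix any solution. Give the two ends of an edge separate copies
$\sigma_{ab},\sigma_{ba}$ of its variable, and let $\langle\cdot\rangle$ denote
the average over independent vectors $\bm\sigma_a$ with laws $p_a$. We identify
a set of edges with the subgraph it spans, and put
\begin{equation}
\phi_{ab}=\frac{\delta(\sigma_{ab},\sigma_{ba})}{p_{ab}(\sigma_{ab})}-1,\qquad
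r(C)=\Big\langle\prod_{e\in C}\phi_e\Big\rangle,\qquad
\Lambda_H=\Big\langle\prod_{e\in H}(1+\phi_e)\Big\rangle
=\sum_{C\subseteq H}r(C).
\label{Lambda}
\end{equation}
Substitution gives $Z=Z_0\Lambda_E$. In general $Z_0\Lambda_H$ is the partition
function obtained by replacing the edges outside $H$ with BP messages. Every
$\Lambda_H$ is positive, because it averages a nonnegative function to which
any configuration of positive weight contributes.

By the BP equations, the average of $\phi_{ab}$ over $\bm\sigma_a$ vanishes for
each value of $\sigma_{ba}$. Hence $r(C)=0$ if $C$ has a vertex of degree one.
Calling the other nonempty edge sets \emph{loops}, we get
\begin{equation}
Z=Z_0\Big(1+\sum_{\text{loops }C}r(C)\Big).
\label{CC}
\end{equation}
For spins $\pm1$ with BP magnetizations $m_{ab}$ one has
$\phi_{ab}=(\sigma_{ab}-m_{ab})(\sigma_{ba}-m_{ab})/(1-m_{ab}^2)$, and
Eq.~(\ref{CC}) is the main result of \cite{CC}.

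\subsection{Regions and counting numbers}

A \emph{scheme of order $\ell$} is a finite list of edge sets $B\subseteq E$,
called regions, with nonzero integers $c(B)$ such that
\begin{equation}
\kappa(C):=\sum_{B\supseteq C}c(B)=1
\quad\text{for every connected loop $C$ with $|C|\le\ell$.}
\label{once}
\end{equation}
Repetitions in the list are allowed. The \emph{first term} of the scheme is
\begin{equation}
Z_\ell=Z_0\prod_B\Lambda_B^{\,c(B)}.
\label{first}
\end{equation}
Condition (\ref{once}) is necessary as well as sufficient for such a product to
account for the short loops (Section \ref{sec:lower}).

The \emph{width} $w$ of a scheme is the largest treewidth of a region. Its
\emph{load} $S$ is the maximum, over vertices $a$, of $\sum|c(B)|$ over the
regions containing $a$. A scheme depends only on the graph, and we regard its
regions and their tree decompositions as tabulated in advance. By
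Eq.~(\ref{Lambda}), $\Lambda_B$ is the partition function of a pairwise model
on $B$ with at most $q^\Delta$ states per vertex. For bounded $q$ and $\Delta$,
variable elimination therefore evaluates $Z_\ell$ in $n(S+1)e^{O(w)}$
arithmetic operations.

\subsection{Resummed series}

An \emph{apex graph} is a graph that can be made planar by deleting one vertex.
Planar graphs exclude the apex graph $K_5$ as a minor. The graphs embeddable in
any fixed surface also exclude some apex graph.

\begin{theorem}\label{thm:main}
{\rm(a)} For every graph and every scheme of order $\ell$,
\begin{equation}
Z=Z_\ell\Big(1+\sum_C\tilde r(C)\Big),
\label{main}
\end{equation}
where the sum runs over the loops all of whose connected components have more
than $\ell$ edges. The weight $\tilde r(C)$, given in Eq.~(\ref{rtilde}), is a
rational function of the $r(C')$ with $C'\subseteq C$, and it factorizes over
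the components of $C$. For the empty scheme, Eq.~(\ref{main}) is
Eq.~(\ref{CC}).

{\rm(b)} Fix an apex graph $F$ and suppose that $G$ has no $F$ minor. For all
integers $\ell\ge3$ and $1\le R\le\ell$, the graph $G$ has a scheme of order
$\ell$ with
\begin{equation}
w=O\big(\sqrt{\ell R}\,\big),\qquad
\log S=O\Big(\frac{\ell}{R}\log(\ell\log\Delta)\Big),
\label{cost}
\end{equation}
where the constants depend only on $F$. In particular, for bounded $q$ and
$\Delta$, the choice $R=\lceil\ell^{1/3}\rceil$ evaluates $Z_\ell$ in
$n\exp[O(\ell^{2/3}\log\ell)]$ operations.
\end{theorem}

\begin{theorem}\label{thm:lower}
{\rm(a)} For $\ell\ge32$, every scheme of order $\ell$ on the $\ell\times\ell$
square grid satisfies
\begin{equation}
w^2\log_2(S+1)\ge\ell^2/1024.
\label{lower}
\end{equation}
{\rm(b)} Let $w\ge1$, and add to the $(w+1)\times(w+1)$ grid a vertex adjacent
to all the others. On this graph every scheme of order $\ell$ and width at most
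$w$ has $S+1>2^{\ell/3-1}$.
\end{theorem}

For bounded degree, Eq.~(\ref{cost}) gives $w^2\log S=O(\ell^2\log\ell)$ for
every $R$. The whole trade-off between width and load is thus optimal up to a
factor $\log\ell$, and $w$ and $\log S$ cannot both be $o(\ell^{2/3})$. By part
(b), the bound (\ref{cost}) holds throughout a minor-closed class if and only
if the class excludes some apex graph.

To state the convergence result, introduce the loop polynomials
$\Lambda_H(z)=\sum_{C\subseteq H}z^{|C|}r(C)$. They are positive on $[0,1]$.

\begin{theorem}\label{thm:conv}
Suppose that no $\Lambda_H(z)$, $H\subseteq E$, has a zero at distance less
than $\zeta$ from $[0,1]$. There are $A>0$ and $\theta<1$, depending only on
$\zeta$, such that every scheme of order $\ell$ satisfies
\begin{equation}
|\log Z-\log Z_\ell|\le A\,|E|\,(S+1)\,\theta^{\ell+1}.
\label{error}
\end{equation}
For the schemes of Theorem \ref{thm:main}{\rm(b)} with
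$R=\lceil\ell^{1/3}\rceil$, the error is at most $A'ne^{-\gamma\ell}$, where
$A',\gamma>0$ depend only on $\zeta,\Delta,F$.
\end{theorem}

For fixed $\zeta,q,\Delta,F$, relative accuracy $\epsilon$ is therefore reached
at $\ell=O(\log(n/\epsilon))$, and the evaluation takes $n(n/\epsilon)^{o(1)}$
operations. The expansion of \cite{MZ} takes $n(n/\epsilon)^{O(1)}$. Our
hypothesis is implied by the one used there, $|r(C)|\le e^{-c|C|}$ with $c$
above a threshold. Indeed, that bound persists when $r(C)$ is replaced by
$z^{|C|}r(C)$ with $|z|$ slightly larger than one, and when the loops outside
$H$ are discarded. The cluster expansion of each $\log\Lambda_H(z)$ then
converges in a disk of radius larger than one.

\section{Derivation of the series}
\label{sec:series}

We prove Theorem \ref{thm:main}(a), using the cumulants of \cite{WGI}. Define
\begin{equation}
\omega(C)=\prod_{H\subseteq C}\Lambda_H^{(-1)^{|C\setminus H|}},
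\qquad\text{so that}\qquad
\Lambda_H=\prod_{C\subseteq H}\omega(C)
\label{omega}
\end{equation}
by M\"obius inversion. We claim that $\omega(C)=1$ unless $C$ is a connected
loop. If an edge $e$ has an end of degree one in $C$, then
$\Lambda_{H\cup e}=\Lambda_H$ for all $H\subseteq C\setminus e$, and the
factors cancel in pairs. If $C$ is the union of nonempty vertex-disjoint sets
$C_1,C_2$, then $\Lambda_{H_1\cup H_2}=\Lambda_{H_1}\Lambda_{H_2}$ for
$H_i\subseteq C_i$, and the exponents of each factor sum to zero. Finally,
$\omega(\emptyset)=1$.

Inserting Eq.~(\ref{omega}) in Eq.~(\ref{first}) and using Eq.~(\ref{once})
gives
\begin{equation}
\frac{Z}{Z_\ell}=\prod_{C}\omega(C)^{1-\kappa(C)},
\label{ratio}
\end{equation}
where the product is over connected loops with more than $\ell$ edges. Write
each factor as $1+(\omega^{1-\kappa}-1)$, expand, and group the terms by the
union of the chosen loops. This yields Eq.~(\ref{main}) with
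\begin{equation}
\tilde r(C)=\sum_{\mathcal F:\ \bigcup\mathcal F=C}\ \prod_{C'\in\mathcal F}
\big(\omega(C')^{1-\kappa(C')}-1\big),
\label{rtilde}
\end{equation}
where $\mathcal F$ runs over sets of connected loops with more than $\ell$
edges. A union of such loops is a loop, and each of its components contains one
of them. Each $C'$ lies in a single component, so $\tilde r$ factorizes.

The empty list is a scheme for every $\ell$ below the girth. In that case
$\kappa=0$, and the same expansion gives
$\sum_{C\subseteq H}\tilde r(C)=\Lambda_H$ for all $H$, with
$\tilde r(\emptyset)=1$. Hence $\tilde r=r$. This proves part (a).

Positivity was used only to know that $\Lambda_H\ne0$. Under that assumption
the derivation also applies to the complex loop weights of a tensor network
\cite{Evenbly}.

\section{Construction of the regions}
\label{sec:regions}

We now prove Theorem \ref{thm:main}(b). All constants in this section depend
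only on $F$. Let $h$ be the number of vertices of $F$. A graph with no $F$
minor has no $K_h$ minor, and hence no $K_{h,h}$ minor.

\subsection{Covers, grids and elimination forests}

We use two published results.

\emph{Sparse covers} \cite{AGMW}. There are integers $\alpha,\tau$ with the
following property. For every integer $R\ge1$, every $F$-minor-free graph has a
family of vertex sets, called \emph{clusters of scale $R$}, such that
\begin{itemize}
\item each cluster induces a connected subgraph of diameter at most $\alpha R$;
\item each ball of radius $R$ is contained in a cluster;
\item each vertex lies in at most $\tau$ clusters.
\end{itemize}

\emph{Contraction to a grid} \cite{FGT}. There is a constant $c_0$ such that
every connected $F$-minor-free graph $U$ of treewidth at least $c_0k$ can be
contracted to $\Gamma_k$. Here $\Gamma_k$ is the $k\times k$ grid with a
diagonal in each square and with one corner joined to all boundary points. We
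use this in the following form. There is a map
$\pi:V(U)\to\{1,\dots,k\}^2$ such that
\begin{itemize}
\item the preimage of a nonempty connected subset of the grid is nonempty and
connected in $U$;
\item the ends of an edge of $U$ are mapped to points at sup-distance at most
one, or both to the boundary.
\end{itemize}
In particular, a connected $F$-minor-free graph of diameter $d\ge1$ has
treewidth $O(d)$, because the center of the grid is far from its boundary.

An \emph{elimination forest} of a graph is obtained by choosing a root in each
component, deleting it, and repeating in the components that remain. Write
$u\preceq v$ if $u$ is $v$ or an ancestor of $v$. Let $W_v$ consist of $v$ and
its descendants; this set is connected in the graph. Every nonempty connected
set $X$ has a \emph{top} $t(X)\in X$, with $X\subseteq W_{t(X)}$. The
\emph{depth} is the largest number of vertices on a path from a root to a leaf.
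Repeated deletion of balanced separators shows that a graph with $n'$ vertices
and treewidth $w'$ has an elimination forest of depth at most
$(w'+1)(1+\log_2n')$; see \cite{NO}.

\subsection{From colors to counting numbers}

The construction rests on the following lemma.

\begin{lemma}\label{lem:color}
Let $G'$ be an $F$-minor-free graph with an elimination forest of depth at most
$D$. Let $\ell\ge3$, $1\le R\le\ell$ and $j=\tau\lceil2\ell/R\rceil$. The edges
of $G'$ can be colored with $N=(D\ell)^{O(1)}$ colors so that

{\rm(i)} every connected subgraph with at most $\ell$ edges has at most $j$
colors;

{\rm(ii)} the edges of any $j$ or fewer colors span a subgraph of treewidth
$O(R\sqrt j)$.
\end{lemma}

Assume the lemma for the moment, and cover $G$ by clusters of scale $\ell$.
Each of them has treewidth $O(\ell)$ and at most $\Delta^{\alpha\ell+1}$
vertices. It therefore has an elimination forest of depth at most
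$D=O(\ell^2\log\Delta)$, and so do its subgraphs. For each nonempty family
$\mathcal S$ of these clusters with nonempty intersection, apply Lemma
\ref{lem:color} to the subgraph $G_{\mathcal S}$ induced by the intersection.
For each pair of color sets $Y'\subseteq Y$ with $|Y|\le j$, put on the list
the region
\begin{equation}
B=\{\text{edges of $G_{\mathcal S}$ with color in $Y'$}\},\qquad
c(B)=(-1)^{|\mathcal S|-1}(-1)^{|Y\setminus Y'|}.
\label{scheme}
\end{equation}

Let $C$ be a connected loop with at most $\ell$ edges. Suppose that $C$ lies in
$G_{\mathcal S}$, where it has color set $Y_C$. The sum of
$(-1)^{|Y\setminus Y'|}$ over $Y_C\subseteq Y'\subseteq Y$ equals one if
$Y=Y_C$ and zero otherwise. Since $|Y_C|\le j$ by (i), the family $\mathcal S$
contributes $(-1)^{|\mathcal S|-1}$ to $\kappa(C)$. The loop lies in a ball of
radius $\ell$, so at least one cluster contains it. Summing over the nonempty
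families of clusters that contain $C$ gives $\kappa(C)=1$.

Thus Eq.~(\ref{scheme}) is a scheme of order $\ell$. By (ii) its width is
$O(R\sqrt j)=O(\sqrt{\ell R})$. A vertex lies in fewer than $2^\tau$ graphs
$G_{\mathcal S}$, so $S\le2^\tau(2N+1)^j$. This is Eq.~(\ref{cost}).

The rest of the section proves Lemma \ref{lem:color}. From now on, ``cluster''
means a cluster of scale $R$ in $G'$, and $\rho=\alpha R$. For each edge $e$,
choose one of its ends and a cluster $X(e)$ containing the ball of radius $R$
about that end. We will color the clusters and give $e$ the color of $X(e)$.

Property (i) then holds for any coloring of the clusters. A connected subgraph
with at most $\ell$ edges is traversed by a closed walk of length at most
$2\ell$. Mark every $R$th vertex of the walk. There are at most
$\lceil2\ell/R\rceil$ marks, and $X(e)$ contains one of them for each edge $e$
of the subgraph. Hence at most $j$ different clusters $X(e)$ occur.

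\subsection{Rigid pairs of clusters}

A cluster may intersect exponentially many others, and we cannot afford to
distinguish them all. We distinguish only those that are attached in many
places. Say that distinct clusters $X,X'$ with $t(X)\preceq t(X')$ form a
\emph{rigid pair} if $W_{t(X')}$ meets $h$ pairwise disjoint clusters whose
tops are all $\preceq t(X)$. Let $\mathcal G$ be the graph on the clusters
whose edges are the rigid pairs. We show that its degrees are bounded by a
number $\delta=(D\ell)^{O(1)}$.

A vertex is the top of at most $\tau$ clusters. Hence, given $X'$, there are at
most $\tau D$ choices of $X$. Given $X$, there are at most $(\tau D)^h$ choices
of the disjoint clusters $X_1,\dots,X_h$. Fix them, and consider the vertices
$v$ for which $W_v$ meets every $X_i$. This set is closed under taking
ancestors. If it has $\nu$ elements with no proper descendant in it, then it
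has at most $D\nu$ elements in all, and there are at most $\tau D\nu$ choices
of $X'$. It remains to bound $\nu$.

These $\nu$ elements give pairwise disjoint connected sets $W^1,\dots,W^\nu$,
each meeting every $X_i$. Fix a vertex $x_i\in X_i$ for each $i$, and discard
the at most $h$ sets that contain some $x_i$. For each remaining $W^k$, take a
shortest path in $X_i$ from $x_i$ to $W^k$ and delete its last vertex. The
resulting path $P_{ik}$ contains $x_i$ and has at most $\rho$ vertices. It is
disjoint from $W^k$ and adjacent to it.

Draw an arrow $k\to k'$ when some $P_{ik}$ meets $W^{k'}$. Out-degrees are at
most $h\rho$, so there is a set $I$ of at least $(\nu-h)/(2h\rho+1)$ indices
with no arrow between them. The sets $\bigcup_{k\in I}P_{ik}\subseteq X_i$, for
$i=1,\dots,h$, and the sets $W^k$, for $k\in I$, are connected and pairwise
disjoint. Each set of the first kind is adjacent to each set of the second.
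There is no $K_{h,h}$ minor, so $|I|<h$. Thus $\nu<h(2h\rho+2)$, and we may
take
\begin{equation}
\delta=\tau D+(\tau D)^{h+1}h(2h\rho+2).
\end{equation}

\subsection{Random coloring}

Color the clusters independently and uniformly with
$N=\lceil2e^4\delta^2j\rceil$ colors. To each set of $2j$ clusters that is
connected in $\mathcal G$, associate the event that it receives at most $j$
colors. This event has probability at most
\begin{equation}
\binom Nj\Big(\frac jN\Big)^{2j}\le\Big(\frac{ej}{N}\Big)^j.
\end{equation}
In a graph of degree at most $\delta$, a vertex lies in at most
$(e\delta)^{2j}$ connected sets of size $2j$ \cite{BCKL}. So each event shares
a cluster with at most $2j(e\delta)^{2j}$ events, counting itself. We have
\begin{equation}
e\cdot\Big(\frac{ej}{N}\Big)^j\cdot2j(e\delta)^{2j}\le 2ej\,(2e)^{-j}\le1,
\end{equation}
which is the hypothesis of the symmetric Lov\'asz local lemma \cite{AS}. Hence
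there is a coloring for which none of the events occurs. We fix it. It has the
following property:

\smallskip\noindent
$(*)$ A family of clusters that is connected in $\mathcal G$ and carries at
most $j$ colors has fewer than $2j$ members.

\subsection{Treewidth of a few colors}

Fix at most $j$ colors. The edges of these colors lie in the union of the
induced subgraphs $G'[X]$, taken over the clusters $X$ of these colors. Let $U$
be a component of this union, and put
\begin{equation}
s=h(3\rho+1),\qquad M=s\big\lceil\sqrt{8j+4h+1}\,\big\rceil=O(R\sqrt j).
\end{equation}
We prove (ii) by showing that $U$ has treewidth less than $3c_0M$. Suppose it
does not, and take the map $\pi$ from $U$ onto the $3M\times3M$ grid. Let $\Pi$
be the central $M\times M$ square.

\subsubsection{Shadows}

Call $\pi(X)$ the \emph{shadow} of a cluster $X$ of $U$. For $Q\subseteq\Pi$,
let $\mathcal X(Q)$ be the family of clusters of $U$ whose shadows meet $Q$,
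and put $\mathcal X=\mathcal X(\Pi)$. Call a family of clusters \emph{linked}
if its intersection graph is connected. We need two facts.

First, the shadow of a member of $\mathcal X$ has sup-diameter at most $\rho$.
Indeed, a path of length at most $\rho<M$ that starts over $\Pi$ cannot reach
the boundary of the grid. So the shadow avoids the boundary, and each edge of
the cluster moves $\pi$ by at most one.

Second, if $Q\subseteq\Pi$ is nonempty and connected, then $\mathcal X(Q)$ is
nonempty and linked. This holds because $\pi^{-1}(Q)$ is connected in $U$, and
every vertex and edge of $U$ lies in one of its clusters.

\subsubsection{Branches}

We decompose $\mathcal X$ recursively into linked families, called
\emph{branches}. The first branch is $\mathcal X$ itself. The union of a branch
$\mathcal D$ is connected and so has a top. Choose a cluster of $\mathcal D$
containing that top, and call it the \emph{head} of $\mathcal D$. The
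\emph{children} of $\mathcal D$ are the linked components that remain when its
head is removed.

Let $\partial\mathcal D$ be the family of clusters in
$\mathcal X\setminus\mathcal D$ that intersect a member of $\mathcal D$. By
induction, these are heads of branches strictly containing $\mathcal D$. Call
$\mathcal D$ \emph{rigid} if $\partial\mathcal D$ contains $h$ pairwise
disjoint clusters.

If $\mathcal D$ is rigid, then its head $X'$ and the head $X$ of its parent are
adjacent in $\mathcal G$. To see this, note that $t(X)\preceq t(X')$, and that
$W_{t(X')}$ contains the union of $\mathcal D$ and so meets the $h$ clusters.
These are heads of branches that contain the parent, so their tops are
$\preceq t(X)$.

If $\mathcal D$ is not rigid, take a maximal pairwise disjoint subfamily of
$\partial\mathcal D$. It has fewer than $h$ members, and every cluster of
$\partial\mathcal D$ intersects one of them. The shadows of
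$\partial\mathcal D$ therefore lie in fewer than $h$ squares of size
$(3\rho+1)\times(3\rho+1)$. In particular, they meet fewer than $s$ rows and
fewer than $s$ columns.

\subsubsection{A minimal large branch}

Call a branch \emph{large} if it is not rigid and contains $\mathcal X(Q)$ for
some $s\times s$ square $Q\subseteq\Pi$. The branch $\mathcal X$ is large. Let
$\mathcal D_0$ be a large branch that is minimal under inclusion, and let $Q_0$
be a square for it.

Let $\mathcal R$ consist of the heads of $\mathcal D_0$ and of all branches
reached from $\mathcal D_0$ by passing only to rigid children. This family is
connected in $\mathcal G$, so $|\mathcal R|<2j$ by $(*)$. The shadows of
$\mathcal R\cup\partial\mathcal D_0$ thus lie in fewer than $2j+h$ squares of
size at most $s\times s$. Tile $\Pi$ by $s\times s$ squares. Each of the former
squares meets at most four tiles, and there are $(M/s)^2>4(2j+h)$ tiles. Hence
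some tile $Q$ avoids all shadows of $\mathcal R\cup\partial\mathcal D_0$.

Choose a row of $\Pi$ through $Q_0$ and a column of $\Pi$ through $Q$, both
avoiding the shadows of $\partial\mathcal D_0$. Together with $Q$ they form a
connected set $Q'$. The linked family $\mathcal X(Q')$ contains no member of
$\partial\mathcal D_0$. It does contain a member of $\mathcal D_0$, because
$Q'$ meets $Q_0$. It is therefore contained in $\mathcal D_0$, and so is
$\mathcal X(Q)$.

The linked family $\mathcal X(Q)$ avoids $\mathcal R$, so it lies in a child of
$\mathcal D_0$. If that child is rigid, its head belongs to $\mathcal R$, and
$\mathcal X(Q)$ lies in one of its children in turn. The branches shrink at
each step. We therefore arrive at a branch that is strictly contained in
$\mathcal D_0$, contains $\mathcal X(Q)$, and is not rigid. This branch is
large, which contradicts the minimality of $\mathcal D_0$. Lemma
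\ref{lem:color} and Theorem \ref{thm:main} are proved.

\section{Lower bounds}
\label{sec:lower}

\subsection{Each short loop must be counted once}

Let $C$ be a connected loop. Take spins $\pm1$, with
$f_a=1+\frac12\prod_{e\in C,\,e\ni a}\sigma_e$ at the vertices of $C$ and
$f_a=1$ elsewhere. Constant messages solve the BP equations. The only nonzero
loop weight is $r(C)=2^{-|V(C)|}$. For this strictly positive model,
$Z=Z_0(1+r(C))$, while the product (\ref{first}) equals
$Z_0(1+r(C))^{\kappa(C)}$. Any product of this form that absorbs the loop $C$
in all models must therefore have $\kappa(C)=1$.

\subsection{Counting the regions}

\begin{lemma}\label{lem:lower}
Let $T,P_1,\dots,P_d$ be edge sets with $|P_i|\le R$. Suppose that
$C_I=T\cup\bigcup_{i\in I}P_i$ is a connected loop for every
$I\subseteq\{1,\dots,d\}$, and that the union of all these sets has treewidth
greater than $w$. Then every scheme of order $\ell$, width at most $w$ and load
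$S$ satisfies
\begin{equation}
\ell<|T|+R\log_2(S+1).
\end{equation}
\end{lemma}

To prove this, assign to each region $B\supseteq T$ the vector
$y(B)\in\{0,1\}^d$ with $y_i(B)=1$ exactly when $P_i\subseteq B$. There are at
most $S$ such regions, since they share a vertex. By the width bound, none has
$y(B)=\bm1=(1,\dots,1)$. So the signed measure
\begin{equation}
\mu=\delta_{\bm1}-\sum_{B\supseteq T}c(B)\,\delta_{y(B)}
\end{equation}
is nonzero and has at most $S+1$ points in its support. Its moments are
$\int\prod_{i\in I}y_i\,d\mu=1-\kappa(C_I)$.

We apply the standard halving argument. While more than one point of the
support remains, choose a coordinate on which the remaining points differ, and
fix it to its less frequent value. After at most $\log_2(S+1)$ steps exactly
one point remains. The indicator of the resulting subcube is a polynomial of
degree at most $\log_2(S+1)$ with nonzero integral. Hence $\kappa(C_I)\ne1$ for
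some $I$ with $|I|\le\log_2(S+1)$. By Eq.~(\ref{once}), $|C_I|>\ell$, which
proves the lemma. The argument also allows real counting numbers, if $S$ is
read as the largest number of regions through a vertex.

We now prove Theorem \ref{thm:lower}, using the fact that a $k\times k$ grid
has treewidth $k$ for $k\ge2$.

In part (a), some region contains a plaquette, so $w,S\ge1$. The claim is
immediate if $w>\ell/32$. Otherwise put $R=\lceil32w^2/\ell\rceil\le w$ and
$k=\lceil w/R\rceil$, so that $w\le kR\le2w$. Take a square subgrid with rows
and columns numbered $0,\dots,kR$. Its treewidth exceeds $w$. Let $T$ be the
union of its rows and columns whose numbers are multiples of $R$. Then
\begin{equation}
|T|=2(k+1)kR\le16w^2/R\le\ell/2.
\end{equation}
If $R=1$, then $T$ is the whole subgrid and must lie in a region, which is
impossible. So $R\ge2$, and therefore $R\le64w^2/\ell$. Let the $P_i$ be all
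straight segments of $R$ edges that join consecutive parallel lines of $T$.
They cover the subgrid and have their ends on $T$. Lemma \ref{lem:lower} gives
$\log_2(S+1)>\ell/(2R)\ge\ell^2/(128w^2)$, which implies Eq.~(\ref{lower}).

In part (b), let the $P_i$ be the triangles formed by the added vertex and an
edge of the grid, and let $T$ be one of them. Lemma \ref{lem:lower} gives
$\ell<3+3\log_2(S+1)$, as claimed.

\section{Convergence}
\label{sec:conv}

The proof of Theorem \ref{thm:conv} uses the zero-freeness argument of Barvinok
\cite{Bar}, applied to the regions. Let $\Omega$ be the open
$\zeta/2$-neighborhood of $[0,1]$. Since $\Omega$ is convex, each
$\log\Lambda_H(z)$ has a holomorphic branch on it that vanishes at zero. The
polynomial $\Lambda_H(z)$ has at most $|H|$ roots, each at distance at least
$\zeta/2$ from $\Omega$. Integrating its logarithmic derivative from $0$ to $z$
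gives $|\log\Lambda_H(z)|\le A|H|$ on $\Omega$, with $A=1+2/\zeta$. Since
$\sum_B|c(B)|\,|B|\le S|E|$, the function
\begin{equation}
g(z)=\log\Lambda_E(z)-\sum_Bc(B)\log\Lambda_B(z)
\end{equation}
satisfies $|g|\le A|E|(S+1)$ on $\Omega$. Also $g(1)=\log Z-\log Z_\ell$.

Next, replace each $\phi_e$ in Eq.~(\ref{Lambda}) by $z_e\phi_e$, with all
$z_e$ near zero. The derivation of Eq.~(\ref{ratio}) is unchanged. If $z_e=0$
for some $e\in C$, the factors of $\omega(C)$ cancel in pairs. So the power
series $\log\omega(C)$ is divisible by $\prod_{e\in C}z_e$. Setting all $z_e=z$
in Eq.~(\ref{ratio}) shows that $g$ vanishes at zero to order at least
$\ell+1$.

Let $\psi$ map $\Omega$ conformally onto the unit disk with $\psi(0)=0$, and
put $\theta=|\psi(1)|<1$. The Schwarz lemma for $g\circ\psi^{-1}$ gives
Eq.~(\ref{error}). For the schemes of Theorem \ref{thm:main}(b) with bounded
$\Delta$, we have $|E|\le\Delta n$ and $\log S=O(\ell^{2/3}\log\ell)=o(\ell)$.
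The last assertion of the theorem follows, with $\gamma=\frac12\log(1/\theta)$.

A load of order $e^{c\ell}$ would make Eq.~(\ref{error}) useful only for
$\theta<e^{-c}$. With a subexponential load, every $\zeta>0$ suffices.

\section{Conclusions}
\label{sec:concl}

On planar graphs the loop series of \cite{CC} is the first member of a family
of exact finite series, from which all loops up to any given size are absent.
Removing the loops of size at most $\ell$ costs $\exp(\ell^{2/3+o(1)})$ per
site, and no product of partition functions of subgraphs does better in the
worst case.

Several questions remain. A logarithmic factor separates the upper and lower
bounds. The constants in the construction are large, and we have not studied
the time needed to tabulate the regions, so an explicit coloring would be
valuable. Theorem \ref{thm:lower} concerns products of the form (\ref{first})
and is not a lower bound for arbitrary algorithms. Finally, the obstruction in
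Theorem \ref{thm:lower}(b) uses a vertex of large degree. This leaves open
whether Theorem \ref{thm:main}(b) extends to bounded-degree graphs excluding an
arbitrary minor.

\appendix

\section{Monomer--dimer example}
\label{app:md}

We verify the hypothesis of Theorem \ref{thm:conv} for the monomer--dimer model
with activities $0<\lambda_e\le\lambda$, for arbitrary $\lambda$. Exact
evaluation of this model is \#P-hard even on planar graphs \cite{Jer}. The edge
variables take values $0,1$, and $f_a$ equals
$\prod_{e\ni a}\lambda_e^{\sigma_e/2}$ if at most one incident edge is
occupied, and zero otherwise.

In terms of message ratios the BP equations read
$u_{a\to b}=(1+\sum_{c\sim a,\,c\ne b}\lambda_{ac}u_{c\to a})^{-1}$. They have
a positive solution by Brouwer's theorem, and every positive solution has
$u\le1$. Let $\beta_e$ be the belief that $e$ is occupied, and $\beta_a$ the
belief that $a$ is unmatched. Then
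\begin{equation}
\beta_a=\Big(1+\sum_{c\sim a}\lambda_{ac}u_{c\to a}\Big)^{-1}
\ge\beta_*:=\frac1{1+\lambda\Delta},\qquad \beta_e\le1-\beta_*.
\end{equation}
Put $A_e=1+z\beta_e/(1-\beta_e)$ and $v_e=(1-z)/A_e$. Checking the four values
of the two copies $\sigma,\sigma'$ of an edge variable gives
\begin{equation}
1+z\phi_e=A_e\Big[v_e^{\,\sigma+\sigma'}
+\frac{z\,\sigma\sigma'}{\beta_e(1-\beta_e)A_e^2}\Big].
\end{equation}
Multiply over $e\in H$ and average. The second summand cannot be selected on
two adjacent edges, so
\begin{equation}
\Lambda_H(z)=\prod_{e\in H}A_e\sum_{\text{matchings }\mathcal M\subseteq H}\
\prod_{e\in\mathcal M}y_e\prod_{a\notin V(\mathcal M)}x_a,
\qquad
y_e=\frac{z\beta_e}{(1-\beta_e)A_e^2},\qquad
x_a=\beta_a+\sum_{e\ni a}\beta_ev_e,
\label{match}
\end{equation}
where $v_e$ is replaced by $1$ for $e\notin H$. For $z=t\in[0,1]$ we have
$A_e\ge1$, $y_e\ge0$ and $x_a\ge\beta_*$. For $|z-t|\le\zeta$ with $\zeta$
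small, these quantities change by $O(\zeta)$, with constants depending only on
$\lambda$ and $\Delta$. In particular, $A_e\ne0$.

Let $\Xi(J)$ be the sum over matchings in Eq.~(\ref{match}), restricted to a
vertex set $J$. We use the recursion of Heilmann and Lieb \cite{HL},
\begin{equation}
\frac{\Xi(J)}{\Xi(J-a)}=x_a+\sum_{b\in J:\ ab\in H}y_{ab}\,
\frac{\Xi(J-a-b)}{\Xi(J-a)}.
\end{equation}
We claim, by induction on $|J|$, that $\Xi(J)\ne0$, and that $\Xi(J-a)/\Xi(J)$
lies in the sector $\Sigma=\{|\arg|\le\pi/4\}$ and has modulus at most
$2/\beta_*$. If $x_a$ and $y_{ab}$ are replaced by their values at $t$, the
right-hand side lies in $\beta_*+\Sigma$ by the induction hypothesis. Restoring
their values at $z$ changes it by $O(\zeta)$, which is at most $\beta_*/2$ for
a suitable $\zeta=\zeta(\lambda,\Delta)$. It therefore stays in $\Sigma$ and
has real part at least $\beta_*/2$. Taking the reciprocal completes the
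induction.

Hence no $\Lambda_H(z)$ vanishes within distance $\zeta$ of $[0,1]$. On planar
graphs of bounded degree, the first term of the resummed series converges
exponentially fast for the monomer--dimer model at every activity.

\end{document}
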